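\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\def\eps{\varepsilon}
\def\wt{\widetilde}
\def\wh{\widehat}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Signal-dependent lower bounds for differentially private initialization in low-rank trace regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the differentially private (DP) estimation of the column space of a rank-$r$ matrix $M\in\RR^{d_1\times d_2}$ from $n$ Gaussian trace measurements. This is the first step of the private initialization of Zha (2024), whose lower bounds are proportional to the noise level $\sigma_\xi$ and who asked whether the smallest singular value $\sigma_r$ can be brought into them. We prove a lower bound in which $\sigma_\xi^2$ is increased by the sum of the squared singular values beyond index $n/d_2$. For well-conditioned $M$ with $d_1\le d_2$ and $n\le rd_2/2$, it gives the Frobenius rate
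\[
\frac{\sigma_\xi^2+r\sigma_r^2}{\sigma_r^2}\Big(\frac{\sqrt{rd_1d_2}}{n}+\frac{rd_1\sqrt{d_2}}{n^{3/2}\eps}\Big).
\]
The privacy term grows with the dimension that is not being estimated, and it persists without noise. The lower bound covers all Schatten norms, allows $\delta$ up to $\eps/\sqrt{rd_1}$, and holds even when only the responses are protected. An exponential-time pure DP estimator attains the Frobenius rate up to a factor $\log n$, and shows that the signal term disappears once $n\gtrsim rd_2$. The lower bound is proved by a score attack in which the right singular vectors are integrated out, so that the observations become dependent.
\end{abstract}

\section{Introduction}
Non-convex methods for low-rank trace regression start from estimates of the singular subspaces of the unknown matrix. \cite{zha} makes this start private by releasing the left subspace, the right subspace and a small core matrix separately, and then refines it by noisy Riemannian gradient descent. The stated cost of privacy is $(\sigma_\xi+\sigma_r)r(d_1+d_2)/(n\eps)$, while the accompanying lower bounds have $\sigma_\xi$ alone. That paper closes by asking whether the score attack or DP-Fano's lemma can be extended to produce $\sigma_r$. We give such an extension and use it to determine how accurately the first of the three releases can be made.

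\paragraph{Trace regression model} The data set $Z=\{(X_i,y_i)\}_{i=1}^n$ consists of independent pairs with
\begin{equation}\label{model}
y_i=\ip{X_i,M}+\xi_i ,
\end{equation}
where $X_i\in\RR^{d_1\times d_2}$ has i.i.d.\ $N(0,1)$ entries, $\xi_i\sim N(0,\sigma_\xi^2)$ is independent of $X_i$, and $\sigma_\xi\ge0$. This is the isotropic case of Assumption 1 of \cite{zha}. Fix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ with $\sigma_1\ge\dots\ge\sigma_r>0$. Let $\MM_\Sigma$ be the set of rank-$r$ matrices whose $j$-th singular value lies in $[\sigma_j/2,2\sigma_j]$ for each $j\le r$. Estimators may depend on $\Sigma$ and $\sigma_\xi$. Our main target is the orthogonal projector $P_M$ onto the column space of $M$.

\paragraph{Differential privacy} An algorithm $A$ is $(\eps,\delta)$-DP if $\PP(A(Z)\in\mathcal Q)\le e^\eps\PP(A(Z')\in\mathcal Q)+\delta$ for every event $\mathcal Q$ whenever $Z'$ is obtained from $Z$ by replacing one pair arbitrarily. It is \emph{weakly} $(\eps,\delta)$-DP if this is required only when one response is replaced and all measurement matrices are kept. This is the weak privacy of \cite{zha}, also known as label privacy. We assume $0<\eps\le1$ throughout.

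\paragraph{Effective noise} For $x\ge0$ and $\sigma>0$ define
\[
\tau(x)^2:=\sigma_\xi^2+\int_{x\wedge r}^r\sigma_{\lceil u\rceil}^2\,du,\qquad
w(\tau,\sigma):=\frac\tau\sigma+\frac{\tau^2}{\sigma^2}\sqrt{\frac{d_2}n}.
\]
For integer $x$ we have $\tau(x)^2=\sigma_\xi^2+\sum_{j>x}\sigma_j^2$. With a small absolute constant $c_0\in(0,1)$, put
\[
\tau_-:=\tau\Big(\frac{n+4}{d_2}\Big),\qquad \tau_+:=\tau(s),\qquad s:=\Big\lfloor\frac{c_0n}{d_1\vee d_2}\Big\rfloor .
\]

\paragraph{Notations} We write $\|\cdot\|_q$ for the Schatten-$q$ norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The Euclidean norm of the $k$ largest singular values of $E$ is $\|E\|_{F,k}=\max\{\ip{E,B}:\operatorname{rank}B\le k,\ \|B\|_F\le1\}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{Main results}
Theorem \ref{thm:lower} is a lower bound for weakly private estimators of $P_M$ and of $M$, valid for every spectrum and every Schatten norm. Theorem \ref{thm:upper} is an upper bound for an $(\eps,0)$-DP estimator of $P_M$. When $\sigma_1\asymp\sigma_r$, both give the Frobenius rate
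\begin{equation}\label{rate}
w(\tau,\sigma_r)\Big(\sqrt{\frac{rd_1}n}+\frac{rd_1}{n\eps}\Big),
\end{equation}
with $\tau=\tau_-$ in the lower bound, and with $\tau=\tau_+$ and an extra factor $\log n$ in the upper bound. In words, $n$ observations resolve about $n/d_2$ right singular vectors, and the rest of the signal is charged as noise, in the statistical error and in the cost of privacy alike.

For $d_1\le d_2$, Corollary \ref{cor:rate} identifies the minimax rate on both sides of $n\asymp rd_2$. Below this sample size $\tau^2\asymp\sigma_\xi^2+r\sigma_r^2$, and above it $\tau=\sigma_\xi$. Corollary \ref{cor:matrix} gives a class of $d\times d$ matrices on which estimating $M$ itself from $n=\lfloor rd/4\rfloor$ observations costs at least a constant times $(\sigma_\xi+\sqrt r\sigma_r)\,rd/(n\eps)$. So the score attack can produce $\sigma_r$, and passing to weak privacy does not in general remove it.

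\subsection{Motivations and related works}
The score attack \citep{cwz,kms} grew out of fingerprinting codes \citep{buv}. Its integration by parts step was developed further by \cite{ph} and \cite{lt}. The lower bounds of \cite{zha}, by this method and by DP-Fano's lemma, work with the law of the sample given all of $M$, and they vanish when $\sigma_\xi=0$. The signal acts as noise only after the right singular vectors are averaged out, and the sample then no longer has a product law. We handle this by splitting the score into terms that are centered given all the other responses.

Without privacy, the two-term form of $w$ is due to \cite{cz} in the matrix denoising model. Recovery of one subspace from few entries is studied by \cite{clv} and \cite{zznl}. The latter add Gaussian noise for privacy and evaluate the sensitivity empirically. The closest private minimax result is that of \cite{cxz} for spiked covariance matrices, which has a product form like \eqref{rate}. There each record has its own latent vector, so the records are independent and the prefactor does not depend on $n$.

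The quantity $\sqrt{d}/(n^{3/2}\eps)$ is known from private testing in dimension $d$. It appears for Gaussian means in \cite{ckmuz} and \cite{nar}, and for regression in \cite{hung}. Those lower bounds concern a single bit and are proved by coupling. To our knowledge, neither the estimation term $rd_1\sqrt{d_2}/(n^{3/2}\eps)$ nor the dependence of the cost of privacy on the spectral tail was known.

Our estimator is assembled from existing ideas: debiasing a pilot estimate on fresh data \citep{xia}, multiplying two independent estimates \citep{nsxy}, and turning a robust estimator into a private one by the exponential mechanism \citep{mt,hkmn,auz}. As in \cite{fdy}, the mechanism only examines subsets of the data.

\subsection{Organization}
Section \ref{sec:lower} constructs the attack and states the lower bound. Section \ref{sec:upper} gives the estimator and the resulting minimax rates. Section \ref{sec:disc} draws the consequences for the results of \cite{zha}. The proofs are in Appendices \ref{app:lower} to \ref{app:tech}.

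\section{Minimax lower bounds}\label{sec:lower}
In this section $d_1\wedge d_2\ge100r$. Fix a block of indices $J=\{a,\dots,b\}\subset[r]$, and put $m=|J|$ and $p=d_1-r$. Draw $O=(U,U_\perp)$ from the Haar measure on the $d_1\times d_1$ orthogonal matrices, where $U$ has $r$ columns. Independently, draw $G\in\RR^{d_2\times r}$ with i.i.d.\ $N(0,1/d_2)$ entries. Our prior is
\[
M=U\Sigma G^\top .
\]
We write $U_J$ for the columns of $U$ indexed by $J$, and $\Sigma_J$ for the corresponding block of $\Sigma$.

Assume $\sigma_\xi>0$ until the statement of Theorem \ref{thm:lower}. Given $O$ and $X=(X_i)_{i\le n}$, the response vector $y$ is $N(0,K)$ with
\[
K_{il}=\sigma_\xi^2\mathbf 1\{i=l\}+d_2^{-1}\ip{X_i^\top U\Sigma,\,X_l^\top U\Sigma}.
\]
Let $\Omega=K^{-1}$ and $z=\Omega y$. The score of this law for rotating $U_J$ towards $U_\perp$ is the $p\times m$ matrix
\[
\mathcal S=\sum_{i=1}^nY_iR_i,\qquad Y_i=U_\perp^\top X_i,\qquad R_i=\sum_{l=1}^n(z_iz_l-\Omega_{il})B_l,\qquad B_l=d_2^{-1}X_l^\top U_J\Sigma_J^2 .
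\]
Its size is measured by $\mathcal I:=\sum_i\EE\|R_i\|_F^2$.

Let $Q$ be a rank-$r$ projector computed from $Z$ by a randomized algorithm. For a scale $t\in(0,1]$ define
\[
H=U_\perp^\top QU_J,\qquad \Psi=\psi(H):=H(I+t^{-2}H^\top H)^{-1},\qquad \ell=\min\big\{m,\ t^{-1}\|(I-Q)U_J\|_1\big\}.
\]
The attack statistic is $\ip{\Psi,\mathcal S}$. The map $\psi$ damps large singular values, so that $\|\Psi\|\le t/2$ always. This is what yields a bound in nuclear norm, and hence in all Schatten norms. The next three lemmas are proved in Appendix \ref{app:lower}.

\begin{lem}[Completeness]\label{lem:comp}
If $\EE\ell\le m/5$, then $\EE\ip{\Psi,\mathcal S}\ge pm/2$.
\end{lem}

\begin{lem}[Soundness]\label{lem:sound}
If $Q$ is weakly $(\eps,\delta)$-DP, $n\ge mp$ and $\delta\le\eps/\sqrt{mp}$, then
$\EE\ip{\Psi,\mathcal S}\le t\sqrt{\mathcal I}\,\min\{\sqrt{mp}/2,\ 8\eps\sqrt n\}$.
\end{lem}

\begin{lem}[Information]\label{lem:info}
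$\mathcal I\le200\,mn/w(\tau_-,\sigma_a)^2$.
\end{lem}

\begin{thm}[Lower bound]\label{thm:lower}
Let $\sigma_\xi\ge0$, $d_1\wedge d_2\ge100r$, $1\le a\le b\le r$ and $m=b-a+1$. Suppose that $n\ge md_1$ and $\delta\le\eps/\sqrt{md_1}$, and put
\[
\rho=\min\Big\{1,\ w(\tau_-,\sigma_a)\Big(\sqrt{\frac{d_1}n}+\frac{\sqrt m\,d_1}{n\eps}\Big)\Big\}.
\]
\begin{enumerate}
\item[(i)] For every weakly $(\eps,\delta)$-DP estimator $\wt P$ there is $M\in\MM_\Sigma$ such that, with probability at least $1/8$, $\|\wt P-P_M\|_q\ge c\,m^{1/q}\rho$ for all $q\in[1,\infty]$.
\item[(ii)] For every weakly $(\eps,\delta)$-DP estimator $\wt M$ there is $M\in\MM_\Sigma$ such that, with probability at least $1/8$, $\|\wt M-M\|_q\ge c\,\sigma_b\,m^{1/q}\rho$ for all $q\in[1,\infty]$.
\end{enumerate}
\end{thm}

Take $J=[r]$ and $\sigma_1\asymp\sigma_r$, transpose so that $d_1\ge d_2$, and use only $w\ge\sigma_\xi/\sigma_1$. Part (ii) then gives the rate of Theorem 2 of \cite{zha}, now under weak privacy and with $\delta\lesssim e^{-n}$ relaxed to $\delta\le\eps/\sqrt{rd_1}$. The spectral tail in $\tau_-$ and the second term of $w$ go beyond that rate. For example, $n+4\le rd_2/2$ implies $\tau_-^2\ge\sigma_\xi^2+r\sigma_r^2/2$, and part (ii) with $J=[m]$ gives the following.

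\begin{cor}\label{cor:matrix}
Let $d_1=d_2=d\ge100r$, $md\le n\le rd/2-4$ and $\delta\le\eps/\sqrt{md}$. Suppose that $\sigma_1=\dots=\sigma_m\ge(\sigma_\xi+\sqrt r\sigma_r)/\eps$. For every weakly $(\eps,\delta)$-DP estimator there is $M\in\MM_\Sigma$ such that, with probability at least $1/8$,
\[
\|\wt M-M\|_q\ge c\,(\sigma_\xi+\sqrt r\sigma_r)\,m^{1/q}\Big(\sqrt{\frac dn}+\frac{\sqrt m\,d}{n\eps}\Big)\qquad\text{for all }q\in[1,\infty].
\]
\end{cor}

For $r$ above an absolute constant, choose $n=\lfloor rd/4\rfloor$, $m=s\asymp r$ and $\sigma_{m+1}=\dots=\sigma_r$. The Frobenius lower bound becomes $c(\sigma_\xi+\sqrt r\sigma_r)\,rd/(n\eps)$. On the same class, the non-private pilot estimate of Lemma \ref{lem:pilot} below has error $O(\sigma_\xi+\sqrt r\sigma_r)$, however large $\sigma_1$ is. The factor $1/\eps$ in front of $\sigma_r$ is therefore caused by privacy.

\section{Upper bounds with differential privacy}\label{sec:upper}
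\subsection{Algorithm for one singular subspace}
To match Theorem \ref{thm:lower}, an estimator has to use what the data say about the right singular vectors without paying to release them. We therefore build a non-private estimate $\wh P_S$ that remains accurate when any small set $S$ of observations is deleted, and privatize only the final projector.

Let $I_0,I_1,I_2\subset[n]$ be disjoint sets of size $\nu=\lfloor n/3\rfloor$. Let $\operatorname{Soft}_\theta$ replace each singular value $\lambda$ of a matrix by $(\lambda-\theta)_+$. For a target accuracy $\alpha\in(0,1]$, put
\[
k^*=\Big\lfloor\frac{c_1n}{\log n}\Big\rfloor,\qquad k_0=\frac{rd_1}\eps,\qquad f(k)=C_1\alpha\Big(1+\frac k{k_0}\Big)^2,
\]
where $c_1$ is a small and $C_1\ge1$ is a large absolute constant. Let $\mathcal N$ be a maximal set of rank-$r$ projectors on $\RR^{d_1}$ with pairwise Frobenius distances at least $\alpha$.

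\begin{algorithm}[ht]
\caption{Pure DP estimation of the column space}\label{alg}
\textbf{Input}: the data set $Z$; the parameters $\Sigma$ and $\sigma_\xi$; accuracy $\alpha$; privacy budget $\eps$.
\begin{enumerate}
\item For each $S\subset[n]$ with $|S|\le k^*$, compute the following from the observations outside $S$.
\begin{enumerate}
\item If $s\ge1$, let $\theta=8\tau_+/\sqrt s$ and consider the map
\[
\Phi_S(B)=\operatorname{Soft}_\theta\Big(B+\frac1\nu\sum_{i\in I_0\setminus S}(y_i-\ip{X_i,B})X_i\Big).
\]
If it has exactly one fixed point of rank at most $2s$, call that point $\wh M_S$. In all other cases put $\wh M_S=0$.
\item For $j=1,2$, let $L_{j,S}=\wh M_S+|I_j\setminus S|^{-1}\sum_{i\in I_j\setminus S}(y_i-\ip{X_i,\wh M_S})X_i$.
\item Let $\wh P_S$ project onto the top $r$ left singular vectors of $L_{1,S}L_{2,S}^\top$, with ties broken by a fixed rule.
\end{enumerate}
\item Say that $S\subset[n]$ \emph{supports} $\Pi\in\mathcal N$ if $\|\wh P_T-\Pi\|_F\le2f(|T|)$ for all $T\supset S$ with $|T|\le k^*$. Let $\cost_Z(\Pi)$ be the smallest size of a set that supports $\Pi$.
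\end{enumerate}
\textbf{Return}: $\wt P\in\mathcal N$, drawn with probability proportional to $\exp(-\eps\cost_Z(\wt P)/2)$.
\end{algorithm}

Step 1(a) of Algorithm \ref{alg} is a nuclear-norm penalized least squares fit. It removes the part of the signal that the sample can resolve. Sets of size $k^*+1$ support every $\Pi$ vacuously, so the cost never exceeds $k^*+1$.

\subsection{Privacy and utility guarantees}
The next theorem is proved in Appendix \ref{app:upper}. It places no restriction on the condition number.

\begin{thm}[Upper bound]\label{thm:upper}
Algorithm \ref{alg} is $(\eps,0)$-DP. Suppose that $\alpha\in(0,1]$ satisfies
\[
\alpha\ge w(\tau_+,\sigma_r)\Big(\sqrt{\frac{rd_1}n}+\frac{rd_1\log n}{n\eps}\Big)
\quad\text{and}\quad n\eps\ge C_2\,rd_1\log n\,\log\frac{er}\alpha ,
\]
where $n\ge3$ and $C_2$ is a large absolute constant. Then for every $M\in\MM_\Sigma$ we have $\|\wt P-P_M\|_F\le C\alpha$ with probability at least $1-e^{-5d_1}$.
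\end{thm}

Let $\mathcal R_{\rm weak}$ be the infimum of the numbers $u$ for which some weakly $(\eps,\delta)$-DP estimator satisfies $\PP(\|\wt P-P_M\|_F\le u)\ge0.9$ for all $M\in\MM_\Sigma$. Define $\mathcal R_{\rm pure}$ in the same way for $(\eps,0)$-DP estimators. The minimax error under ordinary $(\eps,\delta)$-DP lies between the two.

\begin{cor}[Minimax rate]\label{cor:rate}
Fix $\kappa\ge1$ and $\eta\in(0,1)$. Let $100r\le d_1\le d_2$, $\sigma_1\le\kappa\sigma_r$ and $\delta\le\eps/\sqrt{rd_1}$. Define
\[
\alpha_*=\Big(\sqrt{\frac{rd_1}n}+\frac{rd_1}{n\eps}\Big)\times
\begin{cases}
\dfrac{\sigma_\xi^2+r\sigma_r^2}{\sigma_r^2}\sqrt{\dfrac{d_2}n}&\text{if }n+4\le(1-\eta)rd_2,\\[3mm]
\dfrac{\sigma_\xi}{\sigma_r}+\dfrac{\sigma_\xi^2}{\sigma_r^2}\sqrt{\dfrac{d_2}n}&\text{if }n\ge rd_2/c_0 .
\end{cases}
\]
Suppose that $\bar\alpha:=\alpha_*\log n$ lies in $(0,c]$ and that $n\eps\ge C_2rd_1\log n\log(er/\bar\alpha)$. Then
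\[
c\,\alpha_*\le\mathcal R_{\rm weak}\le\mathcal R_{\rm pure}\le C\alpha_*\log n,
\]
where $c$ and $C$ depend only on $\kappa$ and $\eta$. In the first case the condition on $n\eps$ is automatic.
\end{cor}

As an illustration, take $r=1$ and $\sigma_\xi\le\sigma_1$. Up to logarithmic factors, the sample size needed to estimate the left singular vector to a small constant error is
\[
\sqrt{d_1d_2}+d_2^{1/3}(d_1/\eps)^{2/3},
\]
as long as this is well below $d_2$. Adding the usual privacy term $d_1/\eps$ to the non-private sample size gives the wrong answer. For bounded $d_1$ and $\eps=d_2^{-1/2}$, that sum is of order $d_2^{1/2}$, while the true order is $d_2^{2/3}$.

\section{Discussion}\label{sec:disc}
\paragraph{The factor $\sigma_r$} Theorem \ref{thm:lower} contains the signal term for $n+4<rd_2$. This is below the sample size assumed in Theorem 3 of \cite{zha}, and the restriction is necessary. When $n\eps$ exceeds $r(d_1\vee d_2)$ by logarithmic factors, Theorem \ref{thm:upper} removes the signal term for both subspaces, and Remark \ref{rem:matrix} removes it for $M$. This agrees with what is known for linear regression \citep{vtj}. If $\sigma_\xi=0$ and $d_1=o(d_2)$, the threshold $rd_2$ is sharp including its constant (Remark \ref{rem:sharp}).

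\paragraph{The initialization bound} The factor $\sigma_\xi+\sqrt r\sigma_1$ in the subspace estimates of \cite{zha} can be lowered to $\tau_+$, and for well-conditioned matrices it cannot be lowered below $\tau_-$. On the other hand, the dependence $\sqrt{r(d_1\vee d_2)}/(n\eps)$ stated in Theorems 1 and 6 there is unattainable when a response may be replaced arbitrarily. Take $r=1$, $d_1=d_2=d$, $\sigma_\xi=\sigma_1=1$, $n=d^{3/2}$, $\eps=d^{-1/2}$ and $\delta=d^{-2}$. Those theorems give error $d^{-1/4}$ up to logarithms, while Theorem \ref{thm:lower}(ii) gives a constant lower bound. The missing factor $\sqrt d$ can be traced to the proof of Lemma 5 there, which treats the spectral norm of a Gaussian measurement matrix as bounded.

\paragraph{What remains open} Algorithm \ref{alg} takes exponential time, and we do not know whether its rate can be attained in polynomial time. For well-conditioned matrices our bounds match, up to $\log n$, for $q\in[1,2]$, and for all $q$ when $r$ is bounded. We do not determine the rate for $q>2$ with growing rank, for general ill-conditioned spectra, or at high signal-to-noise ratio between the two cases of Corollary \ref{cor:rate}.

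\appendix
\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Parts 1 to 3 prove Lemmas \ref{lem:comp} to \ref{lem:info}, and Part 4 combines them. Expectations are over the prior, the data and the algorithm.

\subsection{Part 1: completeness}
\emph{Step 1: integration by parts.} For $h\in\RR^{p\times m}$, let $A_h$ be the antisymmetric $d_1\times d_1$ matrix that has the block $h$ in rows $r+1,\dots,d_1$ and columns $J$, the block $-h^\top$ in the transposed position, and zeros elsewhere. Consider the path $O_\theta=Oe^{\theta A_h}$. At $\theta=0$ we have $\dot U_J=U_\perp h$ and $\dot U_\perp=-U_Jh^\top$, and the other columns of $U$ do not move.

It follows that $\dot K_{il}=\ip{h,Y_iB_l+Y_lB_i}$. The logarithmic derivative of the $N(0,K)$ density $\pi_O(y\mid X)$ is therefore
\[
\tfrac12\sum_{i,l}(z_iz_l-\Omega_{il})\dot K_{il}=\ip{h,\mathcal S}.
\]
With $Q$ held fixed, $\dot H=-\mathcal L(h)$, where $\mathcal L(h)=h\,U_J^\top QU_J-U_\perp^\top QU_\perp h$.

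The law of $Q$ given $(X,y)$ does not involve $O$. By Haar invariance, the integral of $\ip{h,\psi(H(O_\theta,Q))}\,\pi_{O_\theta}(y\mid X)$ over $(O,X,y,Q)$ does not depend on $\theta$. The same holds for the integral of its $\theta$-derivative, which must then vanish by Fubini's theorem. Fubini's theorem applies because $\psi$ and its derivative $D\psi$ are bounded, and $\int|\partial_\theta\pi_{O_\theta}|\,dy\le\sigma_\xi^{-2}\|\partial_\theta K\|_F$ is bounded by a polynomial in $X$. Thus $\EE\ip{h,\Psi}\ip{h,\mathcal S}=\EE\ip{h,D\psi(\mathcal L(h))}$. Summing over an orthonormal basis of matrices $h$ gives
\begin{equation}\label{ibp}
\EE\ip{\Psi,\mathcal S}=\EE\tr(D\psi\circ\mathcal L).
\end{equation}

\emph{Step 2: bounding the trace.} Put $N=(I_m+t^{-2}H^\top H)^{-1}$ and $N'=(I_p+t^{-2}HH^\top)^{-1}$. Differentiation gives
\[
D\psi(h)=N'hN-t^{-2}\Psi h^\top\Psi .
\]
Since $\|\Psi\|\le t/2$, this operator has norm at most $5/4$ with respect to $\|\cdot\|_F$.

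Let $\lambda_1,\dots,\lambda_m$ be the singular values of $H$, and let $\omega=\sum_j\lambda_j^2/(t^2+\lambda_j^2)$. Since $H=-U_\perp^\top(I-Q)U_J$, we have $\omega\le\min\{m,\|H\|_1/t\}\le\ell$. Moreover $\tr N=m-\omega$, $\tr N'=p-\omega$ and $t^{-2}\|\Psi\|_F^2\le\omega$. Hence
\[
\tr D\psi=\tr N\tr N'-t^{-2}\|\Psi\|_F^2\ge pm-(p+m+1)\ell .
\]
The operator $\mathrm{Id}-\mathcal L$ is self-adjoint and positive semidefinite. As $t\le1$, its trace is
\[
p\tr\big(U_J^\top(I-Q)U_J\big)+m\tr(U_\perp^\top QU_\perp)\le p\ell+mr .
\]
Using $p\ge99r\ge99m$, we obtain
\[
\tr(D\psi\circ\mathcal L)\ge pm-(p+m+1)\ell-\tfrac54(p\ell+mr)\ge p\,(0.98m-2.3\ell).
\]
Together with \eqref{ibp}, this proves Lemma \ref{lem:comp}.

\subsection{Part 2: soundness}
Let $\mathcal F$ be generated by $O$, $(U^\top X_l)_{l\le n}$ and $y$. The $R_i$ are $\mathcal F$-measurable. The $Y_i$ are independent standard Gaussian matrices, independent of $\mathcal F$. Hence $\EE\|\mathcal S\|_F^2=p\mathcal I$. Since $\|\Psi\|_F\le t\sqrt m/2$, the first bound in Lemma \ref{lem:sound} follows from the Cauchy--Schwarz inequality. We turn to the second.

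\emph{Step 1: isolating one response.} Given $(O,X)$, the cross-covariance of $z$ and $y$ is the identity. So $g_i=z_i/\sqrt{\Omega_{ii}}$ is standard normal and independent of $(O,X,y_{-i})$, where $y_{-i}$ omits $y_i$. The variable $z_l^{(i)}=z_l-\Omega_{il}z_i/\Omega_{ii}$ does not involve $y_i$. Substituting it into $R_i$ gives
\[
R_i=\phi_1(g_i)D_{i1}+\phi_2(g_i)D_{i2},\qquad D_{i1}=\sqrt{\Omega_{ii}}\sum_lz_l^{(i)}B_l,\qquad D_{i2}=\sum_l\Omega_{il}B_l,
\]
where $\phi_1(g)=g$ and $\phi_2(g)=g^2-1$. Each $D_{ik}$ is $\mathcal F$-measurable and is a function of $(O,X,y_{-i})$. Also $\EE\phi_k(g_i)=0$, $\EE|\phi_k(g_i)|\le1$, and
\[
\mathcal I=\sum_i\EE\big(\|D_{i1}\|_F^2+2\|D_{i2}\|_F^2\big).
\]

\emph{Step 2: using privacy.} Fix $i$ and $k$, and condition on $(O,X,y_{-i})$. Then $F=\ip{\Psi,Y_iD_{ik}}$ is a function of the output $Q$ alone, bounded in absolute value by $\beta_{ik}=\frac t2\sqrt m\|Y_iD_{ik}\|_F$. Let $\mu_g$ be the law of $Q$ when $g_i=g$, and let $\bar\mu$ be its average over $g\sim N(0,1)$. Changing $g$ changes only $y_i$. Weak privacy therefore gives $\mu_g\le e^\eps\bar\mu+\delta$ and $\bar\mu\le e^\eps\mu_g+\delta$ on every event. Integrating these inequalities over the level sets of the positive and negative parts of $F$ yields
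\[
|\mu_gF-\bar\mu F|\le(e^\eps-1)\,\bar\mu|F|+2\delta\beta_{ik}.
\]
Since $\phi_k$ is centered and $e^\eps-1\le2\eps$, it follows that
\begin{equation}\label{single}
\EE\big[\phi_k(g_i)\ip{\Psi,Y_iD_{ik}}\big]\le2\eps\,\EE|\ip{\Psi,Y_iD_{ik}}|+2\delta\,\EE\beta_{ik}.
\end{equation}

\emph{Step 3: summing over the observations.} The matrix $\Psi$ may depend on all the $Y_i$ and $D_{ik}$, so we take a supremum. Condition on $\mathcal F$. For a fixed $h$ with $\|h\|\le1$, the variable $\ip{h,Y_iD_{ik}}$ is centered normal with variance at most $\|D_{ik}\|_F^2$. Symmetrization and the contraction inequality for Rademacher sums \citep[Chapter 4]{ledoux} give
\begin{align*}
\EE\Big[\sup_{\|h\|\le1}\sum_i|\ip{h,Y_iD_{ik}}|\,\Big|\,\mathcal F\Big]
&\le\sum_i\|D_{ik}\|_F+2\,\EE\Big[\Big\|\sum_iY_iD_{ik}\Big\|_1\,\Big|\,\mathcal F\Big]\\
&\le(\sqrt n+2\sqrt{mp})\Big(\sum_i\|D_{ik}\|_F^2\Big)^{1/2}.
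\end{align*}
As $n\ge mp$ and $\|\Psi\|\le t/2$, we get $\sum_i\EE|\ip{\Psi,Y_iD_{ik}}|\le\frac32t\sqrt{n\mathcal I}$. By Cauchy--Schwarz, $\sum_i\EE\beta_{ik}\le\frac t2\sqrt{mpn\mathcal I}$. Summing \eqref{single} over $i$ and $k$, and using $\delta\sqrt{mp}\le\eps$, gives $\EE\ip{\Psi,\mathcal S}\le8\eps t\sqrt{n\mathcal I}$. This proves Lemma \ref{lem:sound}.

\subsection{Part 3: information}
\emph{Step 1: reduction to the trace of an inverse.} Let $\Gamma_{ll'}=\ip{B_l,B_{l'}}$. Given $(O,X)$ we have $z\sim N(0,\Omega)$, so $\operatorname{Cov}(z_iz_l,z_iz_{l'})=\Omega_{ii}\Omega_{ll'}+\Omega_{il}\Omega_{il'}$. Therefore
\[
\mathcal I=\EE\big[\tr\Omega\,\tr(\Omega\Gamma)+\tr(\Omega^2\Gamma)\big]\le2\,\EE\big[\tr\Omega\,\tr(\Omega\Gamma)\big].
\]
For $j\le r$ and $k\le d_2$, let $v_{jk}\in\RR^n$ have entries $\sigma_jd_2^{-1/2}(U^\top X_l)_{jk}$, $l\le n$. These vectors are independent, $v_{jk}\sim N(0,\sigma_j^2d_2^{-1}I_n)$, and
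\[
K=\sigma_\xi^2I+\sum_{j\le r}\sum_kv_{jk}v_{jk}^\top,\qquad \Gamma=\sum_{j\in J}\sum_k\frac{\sigma_j^2}{d_2}v_{jk}v_{jk}^\top .
\]
Let $v$ be one of the $md_2$ vectors with $j\in J$, and let $\Omega'=(K-vv^\top)^{-1}$. Then $\Omega\preceq\Omega'$, the matrix $\Omega'$ is independent of $v$, and $v^\top\Omega v\le\min\{1,v^\top\Omega'v\}$. Consequently
\begin{equation}\label{infobound}
\mathcal I\le2m\sigma_a^2\,\max_v\,\min\Big\{\EE\tr\Omega',\ \frac{\sigma_a^2}{d_2}\EE(\tr\Omega')^2\Big\}.
\end{equation}

\emph{Step 2: the spectral tail.} Let $\gamma_1\ge\gamma_2\ge\cdots$ list the numbers $\sigma_j^2/d_2$, each $d_2$ times, followed by zeros. The matrix $K-vv^\top-\sigma_\xi^2I$ is the Gram matrix of i.i.d.\ vectors $\zeta_1,\dots,\zeta_n\sim N(0,\Lambda)$, where $\Lambda$ is $\operatorname{diag}(\gamma_1,\dots,\gamma_{rd_2})$ with one entry set to zero. Fix $i$, and let $\Pi$ project onto the orthogonal complement of $\{\zeta_l:l\ne i\}$. Then
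\[
1/\Omega'_{ii}=\min_{x:\,x_i=1}x^\top(K-vv^\top)x\ge\sigma_\xi^2+\zeta_i^\top\Pi\zeta_i .
\]
The matrix $\Lambda^{1/2}\Pi\Lambda^{1/2}$ differs from $\operatorname{diag}(\gamma_1,\dots,\gamma_{rd_2})$ by a matrix of rank at most $n$, so its $k$-th eigenvalue is at least $\gamma_{n+k}$. Group the eigenvalues in fives. Given $\Pi$, the variable $\zeta_i^\top\Pi\zeta_i$ then stochastically dominates $\sum_{l\ge1}\gamma_{n+5l}\chi_l$, where the $\chi_l$ are independent chi-square variables with five degrees of freedom. The weights satisfy
\[
\sigma_\xi^2+\sum_{l\ge1}\gamma_{n+5l}\ge\sigma_\xi^2+\tfrac15\sum_{k>n+4}\gamma_k\ge\tau_-^2/5 .
\]
Since $\EE\chi_l^{-2}=1/3\le1$, Jensen's inequality for $x\mapsto x^{-2}$ gives $\EE(\Omega'_{ii})^2\le25/\tau_-^4$. Thus $\EE(\tr\Omega')^2\le25n^2/\tau_-^4$, and \eqref{infobound} gives
\[
\mathcal I\le50\,mn\,\min\Big\{\frac{\sigma_a^2}{\tau_-^2},\ \frac{n\sigma_a^4}{d_2\tau_-^4}\Big\}\le\frac{200\,mn}{w(\tau_-,\sigma_a)^2}.
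\]
This proves Lemma \ref{lem:info}.

\subsection{Part 4: conclusion}
Let $T$ stand for $P_M$ or $M$, and let $\wt T$ be its estimator. Let $Q$ project onto the top $r$ left singular vectors of $\wt T$. It is weakly private by post-processing. We may assume $\rho>0$.

First let $\sigma_\xi>0$. If $\EE\ell\le m/5$, then Lemmas \ref{lem:comp} to \ref{lem:info} force
\[
t\ge c\,w(\tau_-,\sigma_a)\max\Big\{\sqrt{\frac pn},\ \frac{\sqrt m\,p}{n\eps}\Big\}.
\]
Hence $\EE\ell\ge m/5$ for all $t\le c'\rho$, where $c'$ is a small absolute constant. Fix $t=c'\rho$.

If $\sigma_\xi=0$, then $\rho>0$ implies $n<rd_2$, so $K$ is almost surely invertible. The law of $(O,X,y)$ at a positive noise level therefore converges in total variation to the noiseless law as the level tends to zero. Since $\ell$ is bounded and $\rho$ is nondecreasing in the noise level, $\EE\ell\ge m/5$ holds in this case too.

As $\ell\le m$, we have $\PP(\ell\ge m/20)\ge0.15$. The matrix $(I-Q)U_J$ has rank at most $m$, so on this event $\|(I-Q)U_J\|_q\ge m^{1/q}t/20$ for all $q$.

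The singular values of $G$ lie within $(\sqrt r+4)/\sqrt{d_2}\le1/2$ of $1$ with probability at least $1-2e^{-8}$, by the standard bound for Gaussian matrices. In that case $M\in\MM_\Sigma$ and $U_J=P_MU_J$. Also $U_J=MW$, where $W$ consists of the columns $J$ of $G(G^\top G)^{-1}\Sigma^{-1}$, so that $\|W\|\le2/\sigma_b$. Finally, $Q\wt T$ is a best rank-$r$ approximation of $\wt T$ in every Schatten norm, and therefore
\[
\|(I-Q)T\|_q\le\|T-Q\wt T\|_q\le2\|\wt T-T\|_q .
\]
With probability at least $0.14$ under the prior, then, $M\in\MM_\Sigma$ and the claimed bounds hold. Some fixed $M\in\MM_\Sigma$ attains this probability. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Part 1 states three lemmas. Part 2 shows that $\wh P_S$ is accurate for all small $S$ at once. Part 3 analyzes the exponential mechanism. Write $\tau=\tau_+$, $w=w(\tau_+,\sigma_r)$ and
\[
x_k=10d_1+2k\log n,\qquad u_k=\sqrt{\frac{rd_1}n}+\frac{k\log n}n .
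\]
Note that $\sum_{S\subset[n]}e^{-x_{|S|}}\le2e^{-10d_1}$. For $k\le k^*$, the ratio $x_k/n$ is below any prescribed constant once $c_1$ is small and $C_2$ is large.

\subsection{Part 1: auxiliary results}
The following lemmas are proved in Appendix \ref{app:tech}.

\begin{lem}[Pilot estimate]\label{lem:pilot}
Let $M\in\MM_\Sigma$ and $n\ge C_2d_1$. With probability at least $1-6e^{-10d_1}$, every $S$ with $k=|S|\le k^*$ satisfies
\[
\|\wh M_S-M\|_F\le26\tau\qquad\text{and}\qquad\|\wh M_S-\wh M_\emptyset\|_F\le C\tau\sqrt{x_k/n}.
\]
\end{lem}

\begin{lem}[Concentration]\label{lem:conc}
Fix $T\subset[n]$, $\Delta\in\RR^{d_1\times d_2}$, $\iota\in\{0,1\}$, and a matrix $B$ with $d_2$ rows and at most $d_1$ columns. Let
\[
W(T,\Delta,\iota)=\sum_{i\in T}\big[(\iota\xi_i+\ip{X_i,\Delta})X_i-\Delta\big],\qquad\beta^2=\iota\sigma_\xi^2+\|\Delta\|_F^2 .
\]
For $x\ge1$, with probability at least $1-e^{-x}$, the matrix $W=W(T,\Delta,\iota)$ satisfies
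\[
\|W\|\le C\beta\sqrt{|T|+x}\sqrt{d_1+d_2+x},\qquad\|WB\|_{F,2r}\le C\beta\sqrt{|T|+x}\sqrt{rd_1+x}\,\|B\| .
\]
\end{lem}

\begin{lem}[One-sided perturbation]\label{lem:pert}
Let $M\in\MM_\Sigma$ have right singular vectors $V\in\RR^{d_2\times r}$, and put $P_\perp=I-VV^\top$. If $\wh P$ projects onto the top $r$ left singular vectors of $(M+E_1)(M+E_2)^\top$, then
\[
\|\wh P-P_M\|_F\le C\,\frac{\|E_1V\|_F+\|E_2V\|_F}{\sigma_r}+C\,\frac{\|E_1P_\perp E_2^\top\|_{F,2r}}{\sigma_r^2}.
\]
\end{lem}

\subsection{Part 2: accuracy after deletions}
Condition on the observations in $I_0$, and assume the event of Lemma \ref{lem:pilot}. The matrices $\Delta_S=M-\wh M_S$ are now fixed. Let $k=|S|\le k^*$ and $E_j=L_{j,S}-M$. Then
\begin{equation}\label{split}
|I_j\setminus S|\,E_j=W(I_j,\Delta_\emptyset,1)+W(I_j,\Delta_S-\Delta_\emptyset,0)-W(I_j\cap S,\Delta_S,1).
\end{equation}
The first term does not depend on $S$. We apply Lemma \ref{lem:conc} to it with $x=x_0$, so that $\beta\sqrt{|T|+x}\le C\tau\sqrt n$. To the other two terms we apply it with $x=x_k$, and Lemma \ref{lem:pilot} gives $\beta\sqrt{|T|+x}\le C\tau\sqrt{x_k}$. Since $x_k\le n$ and $x_k\le Cnu_k$, each term $W$ in \eqref{split} satisfies
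\begin{equation}\label{pieces}
\|W\|\le C\tau n\big(\sqrt{d_2/n}+u_k\big),\qquad\|WB\|_{F,2r}\le C\tau nu_k\|B\| ,
\end{equation}
except with probability $e^{-x}$ for each fixed $B$. Taking $B=V$ gives $\|E_jV\|_F\le C\tau u_k$.

Next expand $E_1P_\perp E_2^\top$ into nine products $W'P_\perp W''^\top$, where $W'$ comes from $I_1$ and $W''$ from $I_2$. If $W''$ is a second or third term of \eqref{split}, condition on $I_1$ and apply \eqref{pieces} to $W''$ with $B=P_\perp W'^\top$. Otherwise condition on $I_2$ and apply it to $W'$ with $B=P_\perp W''^\top$. In both cases $\|B\|$ is controlled by the first bound in \eqref{pieces}. Every product that depends on $S$ is thus handled with $x=x_k$, and
\[
\|E_1P_\perp E_2^\top\|_{F,2r}\le C\tau^2u_k\big(\sqrt{d_2/n}+u_k\big).
\]

We have used Lemma \ref{lem:conc} at most $15$ times for each $S$, and the uses with $x=x_0$ are common to all $S$. The total failure probability is therefore at most $30e^{-10d_1}$. The assumption on $\alpha$ gives $wu_k\le\alpha(1+k/k_0)$. Since $\alpha\le1$, Lemma \ref{lem:pert} yields
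\begin{equation}\label{robust}
\|\wh P_S-P_M\|_F\le C\big(wu_k+(wu_k)^2\big)\le f(k)\qquad\text{for all $S$ with }k=|S|\le k^*,
\end{equation}
provided that $C_1$ is large enough.

\subsection{Part 3: the exponential mechanism}
\emph{Step 1: privacy.} Let $Z$ and $Z'$ be arbitrary data sets that differ in observation $i$. If $S$ supports $\Pi$ for $Z$, then $S\cup\{i\}$ supports $\Pi$ for $Z'$, because $\wh P_T$ is the same for both data sets whenever $i\in T$. Thus $|\cost_Z(\Pi)-\cost_{Z'}(\Pi)|\le1$. Each weight and the normalizing sum change by a factor of at most $e^{\eps/2}$, so the algorithm is $(\eps,0)$-DP.

\emph{Step 2: utility.} The $d_1\times d_2$ matrices of rank at most $k$ and unit Frobenius norm have a $u$-net of size $(9/u)^{(d_1+d_2+1)k}$ for $u\in(0,1]$ \citep[Lemma 3.1]{cp}. Each $\Pi-P_M$ is a $d_1\times d_1$ matrix of rank at most $2r$. Hence, for $R\ge\alpha$, at most $(CR/\alpha)^{7rd_1}$ points of $\mathcal N$ lie within distance $R$ of $P_M$.

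Assume \eqref{robust}. By maximality some point of $\mathcal N$ is within $\alpha\le f(0)$ of $P_M$. It is supported by the empty set, so the normalizing sum is at least $1$. If $\cost_Z(\Pi)=k\le k^*$, taking $T=S$ in the definition of support shows that $\|\Pi-P_M\|_F\le3f(k)$. For a large absolute constant $j_0$, we conclude that
\begin{align*}
\PP\big(j_0k_0<\cost_Z(\wt P)\le k^*\big)&\le\sum_{j\ge j_0}\big(C(j+2)^2\big)^{7rd_1}e^{-jrd_1/2}\le e^{-10d_1},\\
\PP\big(\cost_Z(\wt P)=k^*+1\big)&\le(C\sqrt r/\alpha)^{7rd_1}e^{-\eps(k^*+1)/2}\le e^{-10d_1}.
\end{align*}
The last inequality uses the condition on $n\eps$. Outside these two events, $\|\wt P-P_M\|_F\le3f(j_0k_0)\le C\alpha$. The total failure probability is at most $38e^{-10d_1}\le e^{-5d_1}$. \qed

\begin{remark}[The whole matrix]\label{rem:matrix}\rm
Transpose so that $d_2\le d_1$, and let $n\ge rd_1/c_0$, so that $\tau=\sigma_\xi$. Replace $\wh P_S$ by the best rank-$r$ approximation of $L_{1,S}$, and replace $\mathcal N$ by a maximal $\alpha$-separated subset of $\MM_\Sigma$. By \eqref{best} below and \eqref{pieces} with $B=I$, this approximation is within $C\sigma_\xi u_k$ of $M$. Part 3 then gives an $(\eps,0)$-DP estimator of $M$ with Frobenius error $C\alpha$, whenever $\alpha\ge\sigma_\xi(\sqrt{rd_1/n}+rd_1\log n/(n\eps))$ and $n\eps\ge Crd_1\log n\log(e+r\sigma_1/\alpha)$.
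\end{remark}

\begin{remark}[The noiseless threshold]\label{rem:sharp}\rm
Let $\sigma_\xi=0$ and $n>r(d_1+d_2)$, and redefine $k^*=n-r(d_1+d_2)$. The matrices of rank at most $r$ form a variety of dimension $r(d_1+d_2-r)$. Each $M'\ne M$ that fits $n-k^*$ given observations imposes $n-k^*$ independent linear conditions on the design. By a dimension count, $M$ is almost surely the only solution of rank at most $r$ after any $k^*$ deletions. Let $\wh P_S$ be the column projector of this solution, with a fixed default if there is no unique solution of rank $r$, and take $f\equiv\alpha$. Part 3 now gives error $Cr\exp(-c\eps k^*/(rd_1))$ under $(\eps,0)$-DP. When $d_1=o(d_2)$, the error is thus exponentially small in $n\eps/(rd_1)$ at $n=(1+\eta)rd_2$. At $n=(1-\eta)rd_2$, Theorem \ref{thm:lower} bounds it below by a multiple of $\min\{1,rd_1/(n\eps)\}$ for well-conditioned $\Sigma$.
\end{remark}

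\subsection{Proof of Corollary \ref{cor:rate}}
In the first case, $\tau_-^2$ and $\tau_+^2$ both lie between $\sigma_\xi^2+\eta r\sigma_r^2$ and $\sigma_\xi^2+\kappa^2r\sigma_r^2$. Since $n\le rd_2$, the second term of $w$ dominates up to a constant. In the second case $\tau_-=\tau_+=\sigma_\xi$. Apply Theorem \ref{thm:lower}(i) with $J=[r]$ and $q=2$, and Theorem \ref{thm:upper} with $\alpha=2\kappa^2\bar\alpha$. In the first case we also have $\alpha_*\ge\sqrt r\cdot rd_1/(n\eps)$. Hence $n\eps/(rd_1\log n)\ge\sqrt r/\bar\alpha\ge C_2\log(er/\bar\alpha)$ when $\bar\alpha\le c$. \qed

\section{Proofs of technical lemmas}\label{app:tech}
\subsection{Proof of Lemma \ref{lem:pilot}}
If $s=0$, then $\wh M_S=0$ and $\|M\|_F\le2\tau$. Let $s\ge1$, and let $M_0$ be a best approximation of $M$ of rank at most $s$. Then $\|M-M_0\|_F\le2\tau$, and the variables $e_i=y_i-\ip{X_i,M_0}$ are i.i.d.\ centered normal with variance at most $4\tau^2$.

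We use the restricted isometry property \citep[Theorem 2.3]{cp}: if $|T|\ge Ck(d_1\vee d_2)$, then with probability at least $1-Ce^{-c|T|}$, every $B$ of rank at most $k$ satisfies $\big||T|^{-1}\sum_{i\in T}\ip{X_i,B}^2-\|B\|_F^2\big|\le\|B\|_F^2/12$. Apply this with $k=8s$ and $T=I_0\setminus S$, which is allowed for small $c_0$, and note that $|T|\ge11\nu/12$. Write $\mathcal H_S(B)=\nu^{-1}\sum_{i\in I_0\setminus S}\ip{X_i,B}X_i$. By polarization,
\begin{equation}\label{rip}
|\ip{B-\mathcal H_S(B),B'}|\le\tfrac16\|B\|_F\|B'\|_F\qquad\text{for all $B,B'$ of rank at most }4s,
\end{equation}
except with probability $e^{-x_{|S|}}$. Assume \eqref{rip} for all $|S|\le k^*$. Assume also $\sum_{i\in I_0}e_i^2\le8\nu\tau^2$, which fails with probability at most $e^{-x_0}$. By Cauchy--Schwarz, $N_S=\nu^{-1}\sum_{i\in I_0\setminus S}e_iX_i$ then satisfies $\|N_S\|_{F,3s}\le4\tau$.

\emph{Step 1: the fixed point.} Let $\mathcal K=\{B:\operatorname{rank}B\le2s,\ \|B-M_0\|_F\le24\tau\}$. For $B\in\mathcal K$ we have $\Phi_S(B)=\operatorname{Soft}_\theta(M_0+E)$, where
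\[
E=(\mathrm{Id}-\mathcal H_S)(B-M_0)+N_S,\qquad\|E\|_{F,3s}\le8\tau .
\]
By Weyl's inequality, the $(2s+1)$-th singular value of $M_0+E$ is at most $8\tau/\sqrt s=\theta$. So $\Phi_S(B)$ has rank at most $2s$. The matrix $\Phi_S(B)-M_0$ has rank at most $3s$ and is within $\theta$ of $E$ in spectral norm. Its Frobenius norm is therefore at most $8\tau+\sqrt{3s}\,\theta\le24\tau$. Thus $\Phi_S$ maps the closed set $\mathcal K$ into itself.

As a proximal map, soft thresholding satisfies
\begin{equation}\label{firm}
\|\operatorname{Soft}_\theta A-\operatorname{Soft}_\theta A'\|_F^2\le\ip{\operatorname{Soft}_\theta A-\operatorname{Soft}_\theta A',\,A-A'} .
\end{equation}
With \eqref{rip}, this gives $\|\Phi_S(B)-\Phi_S(B')\|_F\le\|B-B'\|_F/6$ whenever all four matrices have rank at most $2s$. So $\Phi_S$ has a fixed point in $\mathcal K$, and no other fixed point of rank at most $2s$. This proves the first claim.

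\emph{Step 2: stability.} Put $D=\wh M_\emptyset-\wh M_S$ and $e_i'=y_i-\ip{X_i,\wh M_S}$. By \eqref{firm},
\[
\|D\|_F^2\le\ip{D,D-\mathcal H_\emptyset(D)}+\frac1\nu\sum_{i\in I_0\cap S}e_i'\ip{X_i,D}.
\]
Cauchy--Schwarz and \eqref{rip} give $\|D\|_F^2\le C\nu^{-1}\sum_{i\in I_0\cap S}e_i'^2$. Conditionally on the observations outside $S$, these $e_i'$ are i.i.d.\ $N(0,\sigma_\xi^2+\|M-\wh M_S\|_F^2)$. Their sum of squares is at most $Cx_k$ times this variance, except with probability $e^{-x_k}$. A union bound over $S$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:conc}}
We may assume $\beta>0$. Put $e_i=\iota\xi_i+\ip{X_i,\Delta}\sim N(0,\beta^2)$ and $e=(e_i)_{i\in T}$. The Gaussian matrix $X_i-e_i\Delta/\beta^2$ is independent of $e_i$, and its covariance is at most the identity. Hence $W$ has the law of
\[
(\|e\|^2/\beta^2-|T|)\,\Delta+\|e\|\,G',
\]
where $G'$ is centered Gaussian, is independent of $e$, and has covariance at most the identity. By chi-square concentration, with probability at least $1-e^{-x}/2$, we have $\|e\|\le C\beta\sqrt{|T|+x}$ and the first term has Frobenius norm at most $C\beta\sqrt{|T|+x}\sqrt x$.

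By Jensen's inequality, the expected value of any seminorm of $G'$ is at most its value for a standard Gaussian matrix. So $\EE\|G'\|\le\sqrt{d_1}+\sqrt{d_2}$ and $\EE\|G'B\|_{F,2r}\le2\sqrt{2rd_1}\,\|B\|$. These two seminorms are Lipschitz with constants $1$ and $\|B\|$, and Gaussian concentration gives both claims. \qed

\subsection{Proof of Lemma \ref{lem:pert}}
Let $N_0$ have rank at most $r$, and let $N_r$ be a best rank-$r$ approximation of $N_0+E$. Expanding $\|N_r-N_0-E\|_F^2\le\|E\|_F^2$ gives
\begin{equation}\label{best}
\|N_r-N_0\|_F\le2\|E\|_{F,2r}.
\end{equation}
Let $M=U\Lambda V^\top$ be the singular value decomposition, so that $\Lambda\succeq(\sigma_r/2)I$, and put $F_j=E_jV\Lambda^{-1}$. Then $(M+E_1)(M+E_2)^\top=N_0+E$ with
\[
N_0=(U+F_1)\Lambda^2(U+F_2)^\top,\qquad E=E_1P_\perp E_2^\top .
\]
Let $Y=(I-\wh P)(U+F_1)$. Since $(I-\wh P)N_r=0$, inequality \eqref{best} gives
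\[
\|Y\Lambda^2(I+F_2^\top U)\|_F=\|(I-\wh P)N_0U\|_F\le2\|E\|_{F,2r}.
\]
The number $k$ of singular values of $I+F_2^\top U$ below $1/2$ is at most $4\|F_2\|_F^2$. Inverting this matrix on its other singular directions shows that $Y\Lambda^2$ is within Frobenius distance $4\|E\|_{F,2r}$ of a matrix of rank at most $k$. Hence $(I-\wh P)U$ is within distance $\|F_1\|_F+16\|E\|_{F,2r}/\sigma_r^2$ of a matrix of rank at most $k$. Its singular values are at most $1$, so the Eckart--Young theorem gives
\[
\|(I-\wh P)U\|_F^2\le4\|F_2\|_F^2+\big(\|F_1\|_F+16\|E\|_{F,2r}/\sigma_r^2\big)^2 .
\]
The lemma follows from $\|\wh P-P_M\|_F=\sqrt2\,\|(I-\wh P)U\|_F$. \qed

\end{document}
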